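# Anon-REC: Exact & Private Federated Averaging without a Trusted Server, at Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative entropy coding (REC) compresses differentially private updates to a few bits, but existing methods pay for this in accuracy, in privacy, or by trusting the server. We show that an anonymous channel avoids these costs. Consider any adaptive run of the Gaussian mechanism on sums of clipped updates from $n$ clients, such as DP-FedAvg, with total Gaussian privacy parameter $\mu$. We construct an interactive shuffle protocol whose decoded training trajectory has *exactly* the law of the uncompressed run. The server's entire view, codebooks included, satisfies the Gaussian privacy curve with parameter $(1+\eta)\mu$, up to a superpolynomially small additive term. The whole run takes $O_\eta(1+n^2\mu^2)$ bits in expectation, summed over all clients, whatever the model size and the number of training rounds. This is optimal up to the constant.

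## 1 Introduction

Private federated learning (FL) has a standard for accuracy. In DP-FedAvg (McMahan et al., 2018), a trusted server receives the clipped updates in full, sums them and adds Gaussian noise once. Removing the trust and shortening the messages are both well studied. When the two are combined, the result is a different training algorithm, whose accuracy and privacy must be analyzed again.

Triastcyn et al. (2021) argued that private updates carry little information and should therefore be highly compressible. In their method, DP-REC, a client sends the index of a vector in a shared random codebook. They report large savings, but also an accuracy gap to DP-FedAvg that additional bits do not close. They give two causes: the noise protects each update separately instead of the aggregate, and their privacy bound is about twice that of the Gaussian mechanism. They leave convergence and the use of a shuffler open. Later work obtained exact Gaussian noise with a trusted server (Liu et al., 2024), or order-optimal mean squared error with a shuffler (Chen et al., 2023).

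This leaves a basic question. Can clients reproduce DP-FedAvg *itself*, keep its privacy guarantee against the server, and send only as many bits as the privacy budget lets the output contain?

We answer yes with *Anon-REC*. First, we give a distributed sampler for a Gaussian centered at an average that no party knows. It is exact, and it can merge arbitrarily many adaptive rounds into a constant number of bits. Second, we prove that its transcript is almost as private as its output, over the whole $(\varepsilon,\delta)$ curve. Third, we observe that its communication matches the information-theoretic limit. To our knowledge, the combination is new even for a single aggregation.

## 2 Anon-REC for private and efficient communication in FL

Client $i$ holds data $x_i$. A *Gaussian run* releases, for $t=1,\dots,T$,

$$
Y_t=\sum_{i=1}^n h_t(x_i;Y_{<t})+\mathcal N(0,\sigma_t^2I_d),\qquad \|h_t\|_2\le1,\qquad \mu^2:=\sum_{t=1}^T\sigma_t^{-2}. \tag{1}
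$$

The measurable maps $h_t$ are arbitrary. They may include local training, clipping and any server optimizer. Randomness used in local training is treated as part of $x_i$.

Neighboring datasets differ in one client, whose updates differ by at most $D\in[1,2]$ on every history. Thus $D=1$ covers replacing a client by one with zero updates, and $D=2$ covers arbitrary replacement. The run is $(\varepsilon,\delta_{D\mu}(\varepsilon))$-differentially private (DP) for all $\varepsilon\ge0$, where

$$
\delta_\mu(\varepsilon)=\Phi(-\varepsilon/\mu+\mu/2)-e^\varepsilon\,\Phi(-\varepsilon/\mu-\mu/2),
$$

and this curve is tight in general (Dong et al., 2022).

A bar denotes an average over clients. We use a parameter $\beta\le1/4$ such that $1/\beta$ is an integer.

### 2.1 Anonymous communication

We use the interactive version of the multi-message shuffle model (Cheu et al., 2019). In each *slot*, every client sends zero or more nonempty bit strings, and the multiset of all strings is published. The parties share honestly generated public randomness, and clients also have private coins. Everyone follows the protocol. The *cost* is the number of slots plus the total number of message bits. A *token* is a fixed one-bit message.

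We need three primitives.

**Election.** Each client sends a token with probability $1/n$, and this is repeated until exactly one token appears. Its sender is elected. The sender is uniformly distributed and independent of the published counts. The expected cost is $O(1)$.

**Count poll on $\lambda_i\ge0$.** Client $i$ sends $\mathrm{Poi}(\lambda_i/n)$ tokens. The total is $\mathrm{Poi}(\bar\lambda)$.

**Pair poll on $b_i\in[-\frac12,\frac12]$.** Hold two independent elections. An elected client $i$ draws a vote in $\{0,1\}$ with mean $(1+b_i)/2$ and sends that many tokens. The first one also sends $2F$ tokens in the same slot, where $F$ is privately uniform on $\{0,\dots,1/\beta-1\}$. The poll returns $+1$ if the total is even and $-1$ otherwise. The total is even exactly when the votes agree, so the result has mean $\bar b^{\,2}$. The padding hides almost everything else about the votes.

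### 2.2 Cutting a training run into slices

Give round $t$ an interval of length $L_t=n^2/\sigma_t^2$, and concatenate these intervals to cover $[0,n^2\mu^2]$. Separately, cut $[0,n^2\mu^2]$ into $J$ *slices* of equal length

$$
\tau=n^2\mu^2/J\le\beta^6 .
$$

To a piece of the common refinement that has length $\ell$ and lies in round $t$, attach a vector $\omega\sim\mathcal N(\sqrt\ell\,\bar h_t,I_d)$. Then $Y_t=(n/L_t)\sum\sqrt\ell\,\omega$, summed over the pieces of round $t$, has the law in (1). It therefore suffices to sample the slices in order. A slice may be a small part of one round, or it may span many rounds.

Fix the earlier slices, and stack the vectors of the current slice into $\omega$. Let $u_i(\omega)$ stack client $i$'s corresponding vectors $\sqrt\ell\,h_t(x_i;Y_{<t})$. Each block of $u_i(\omega)$ depends only on earlier blocks of $\omega$, and $\|u_i(\omega)\|^2\le\tau$. With respect to the standard Gaussian prior $P$, the slice has density

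$$
r(\omega)=\exp\!\big(\bar S(\omega)-\tfrac12\|\bar u(\omega)\|^2\big),\qquad S_i(\omega)=\langle u_i(\omega),\omega\rangle. \tag{2}
$$

Ordinary REC requires an encoder who can evaluate $r$. Here client $i$ can evaluate only its own $u_i$ and $S_i$.

### 2.3 Sampling a slice exactly

For a candidate $\omega$ and a level $z>0$, client $i$ computes

$$
\begin{aligned}
a_i&=\operatorname{clip}(S_i,[-\beta/2,\beta/2]), & o_i^\pm&=(\pm S_i-\beta/2)_+,\\
f_i&=1+a_i/\beta, & g_i&=1+o_i^+/\beta^3,\\
w_i&=e^{2(f_i+g_i)}, & \psi_i&=z(w_i-1)-\tfrac12\ln(zw_i).
\end{aligned}
$$

Note that $S_i=a_i+o_i^+-o_i^-$, $f_i\ge\frac12$, $g_i\ge1$ and $w_i\ge2$. Hence $\psi_i\ge\frac12(zw_i-\ln(zw_i))\ge\frac12$. Put $\gamma=\sinh(\pi/2)$ and $\nu(dz)=z^{-3/2}e^{-z}\,dz$.

**Algorithm 1** (one epoch of Anon-REC). Draws not assigned to a client use fresh public randomness.

1. *Linear term.* Draw $\mathrm{Poi}(1)$ candidates from $P$. For each, elect a client $i$, who sends a bit with mean $\beta(1+\beta)(1+a_i)$. Propose the candidate if the bit is 1.
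2. *Quadratic term.* Draw $\mathrm{Poi}(\beta^3)$ candidates from $P$. For each, run a pair poll on $a_i/\beta$. Propose the candidate if it returns $+1$.
3. *Remaining terms.* Draw a Poisson process of pairs $(z,\omega)$ with intensity $2\beta^4\nu\otimes P$, indexed by decreasing $z$. In one slot, client $i$ independently sends $\mathrm{Poi}(zw_i/n)$ copies of each index, in Elias gamma code. For each index received exactly once, run count polls on $\psi_i$, $f_i$ and $g_i$, with results $N_0,N_1,N_2$. If $N_0=0$ and $N:=N_1+3N_2\ge3$, propose $\omega$ with probability $\beta^{N-3}$.
4. *Veto.* For each proposal, run a count poll on $\beta+o_i^-$. Discard the proposal unless the result is 0.
5. *Audit.* For each proposal, run $\mathrm{Poi}(\gamma\beta^2)$ audits. An audit draws $k\ge0$ with probability $(\pi/2)^{2k+1}/(\gamma\,(2k+1)!)$ and standard Gaussian vectors $G_1,\dots,G_{2k+1}$. It then runs a pair poll on
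$$b_i=\frac{\|u_i\|}{\beta}\prod_{l=1}^{2k+1}\operatorname{sgn}\langle u_i,G_l\rangle .$$
Discard the proposal if any audit returns $(-1)^k$.
6. If some proposals survive, output a uniformly random one. Otherwise start a new epoch.

Step 1 is a one-bit form of REC, performed by an anonymous client, and it supplies almost all outputs. Steps 2–4 turn its linear response into $e^{\bar S}$. Step 5 supplies the factor $e^{-\|\bar u\|^2/2}$, which depends on $\omega$ when a slice spans several rounds.

### 2.4 Analysis of Anon-REC

**Theorem 1.** *There is an absolute constant $c\in(0,1/4]$ with the following property. Let $0<\eta\le1$, consider any Gaussian run with $\mu\le n^{1/3}$, and let $K\ge\max\{1,n^2\mu^2\}$. Run Anon-REC with $\beta=1/\lceil1/(c\eta)\rceil$ and $J=\lceil K/\beta^6\rceil$.*

1. ***Exactness.*** *On every dataset, the protocol terminates almost surely, and the decoded $(Y_1,\dots,Y_T)$ has the law (1).*
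2. ***Communication.*** *The expected cost is $O(K/\eta^7)$. Each client uploads $O(K/(n\eta^7))$ bits in expectation.*
3. ***Privacy.*** *Fix any coalition of at most $\beta n$ clients. Its joint view with the server, including all public randomness, is $(\varepsilon,\delta)$-DP for every other client, where for all $\varepsilon\ge0$ and all integers $p\ge1$*
$$
\delta\le\delta_{(1+\eta)D\mu}(\varepsilon)+C_{\eta,p}\,K^{-p}.
$$

*The constants in part 2 are absolute, and $C_{\eta,p}$ depends only on $\eta$ and $p$.*

*Proof.* See Appendices A.1–A.4. ∎

For example, take $K=n+n^2\mu^2$. Each client then uploads $O_\eta(1+n\mu^2)$ bits over the entire run, and the additive term vanishes faster than every power of $n$. No bound depends on $d$ or $T$.

**Noise and convergence.** The output contains the noise of one central Gaussian mechanism and no compression error. Every convergence or generalization guarantee for (1) therefore holds unchanged. Multiplying each $\sigma_t$ by $1+\eta$ recovers the original privacy curve against the server, up to the additive term.

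**Shared randomness.** Exactness alone protects only the output. The server also sees the codebooks, the rejected candidates and all polls. We show that step 1 spends a $1+O(\beta)$ multiple of the ideal budget $D^2\mu^2$, and that the other steps together spend an $O(\beta)$ fraction. The padding in pair polls is needed here: revealing the two votes separately would leak as much as step 1, up to a constant factor.

**Client sampling.** Theorem 1 is stated for full participation. It can also be applied to one round and one cohort. The server's view depends only on the multiset of the cohort's data. For a secret uniform cohort of fixed size, the subsampling and composition theorems of Dong et al. (2022) therefore apply to the curve in part 3.

### 2.5 Server-to-client messages and optimality

A transcript has a prefix-free encoding whose length is proportional to its cost. Together with the public randomness, it determines every model in the run. As in the history-based downlink of DP-REC, the server need only forward the transcript. Each client thus downloads $O(K/\eta^7)$ bits in expectation over the whole run.

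A standard information argument shows that $K=n^2\mu^2$ is the right order.

**Theorem 2.** *Let $d\ge n^2\mu^2\ge1$. There is a one-round Gaussian run for which every exact protocol has expected cost $\Omega(n^2\mu^2)$ on some dataset, even with no privacy requirement on the transcript.*

*Proof.* See Appendix A.5. ∎

## 3 Related work

Compressing a private mechanism with shared randomness goes back to the one-bit rejection scheme of Bassily & Smith (2015), which step 1 adapts. Feldman & Talwar (2021), Shah et al. (2022) and DP-REC give approximate simulations. Liu et al. (2024) obtain exact simulation by randomizing the Poisson functional representation of Li & El Gamal (2018), whose use of Poisson codebooks we also borrow. In all these schemes, one encoder knows the target distribution. When Liu et al. apply their scheme to each client, the released mean is centrally $(\varepsilon,\delta)$-DP, but their guarantee against the server is of order $\sqrt n\,\varepsilon$.

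Secure aggregation protects against the server (Kairouz et al., 2021) and is compatible with exactly Gaussian error (Hegazy et al., 2023). However, unbiased estimation at central accuracy from one secure sum needs $\Omega(\min\{d,n^2\varepsilon^2\})$ bits from *each* client (Chen et al., 2022). With a shuffler, Chen et al. (2023) reduce this to about $n\varepsilon^2\log d$ at order-optimal error; see also Girgis & Diggavi (2023). Takagi & Liew (2026) match the error constant of the Gaussian mechanism in a high-privacy limit of the single-message shuffle model. Asi et al. (2025) approach it with sublinear communication, using two servers and pseudorandom generators. These results concern estimation error and do not reproduce the law of the central mechanism.

Several other ideas are borrowed. Braverman & Mao (2015) simulate noisy two-party interaction exactly, in chunks of constant information and without a privacy constraint. Realizing an exponential factor as the absence of Poisson events is used in exact simulation of diffusions (Beskos & Roberts, 2005). Poisson token counts and canceling noise messages appear in Ghazi et al. (2020). The audit uses Grothendieck's (1953) expansion of the inner product. Lemma 3 below is related to the privacy central limit theorem of Dong et al. (2022), and its proof adapts the hedging argument of El Karoui et al. (1998).

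## 4 Comparison and discussion

Table 1 compares guarantees for one aggregation at central accuracy with $\varepsilon\le1$. Dependence on $\delta$ is suppressed.

| Method | Bits per client | Privacy against the server | Output |
|---|---|---|---|
| Secure aggregation (Chen et al., 2022) | $\tilde\Theta(\min\{d,n^2\varepsilon^2\})$ | $\varepsilon$ | order-optimal error |
| Shuffling (Chen et al., 2023) | $\tilde O(n\varepsilon^2\log d)$ | $\varepsilon$ | order-optimal error |
| Exact REC (Liu et al., 2024) | $O(1+n\varepsilon^2)$ | $O(\sqrt n\,\varepsilon)$ for $\varepsilon<1/\sqrt n$ | exact Gaussian |
| Anon-REC | $O_\eta(1+n\varepsilon^2)$ | central curve, within $1+\eta$ | exact Gaussian |

*Table 1: Only the Anon-REC bound is also proved for an entire adaptive run with any number of rounds.*

These gains require more from the system. Anon-REC is highly interactive. All clients stay online and evaluate the candidates, although they rarely speak, and silence is not charged to them. We have not optimized the factor $\eta^{-7}$ or the constant $C_{\eta,p}$, and we make no claim of practical performance. Appendix B discusses computation and latency.

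## 5 Conclusion

Over an anonymous channel, the privacy budget alone bounds the communication of Gaussian federated training for a given number of clients. Reaching that bound requires no change to the distribution of the trained model and only an arbitrarily small relative loss in privacy. The accuracy gap observed for DP-REC is therefore not inherent in compression by shared codebooks. The best dependence on $\eta$, the least amount of interaction, and security against clients who deviate from the protocol remain open.

## References

- Asi, Feldman, Keller, Rothblum, Talwar. PREAMBLE: Private and efficient aggregation of block sparse vectors and applications. arXiv:2503.11897, 2025.
- Bassily, Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.
- Beskos, Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.*, 2005.
- Braverman, Mao. Simulating noisy channel interaction. ITCS, 2015.
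- Chen, Choquette-Choo, Kairouz, Suresh. The fundamental price of secure aggregation in differentially private federated learning. arXiv:2203.03761, 2022.
- Chen, Song, Özgür, Kairouz. Privacy amplification via compression. arXiv:2304.01541, 2023.
- Cheu, Smith, Ullman, Zeber, Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT, 2019.
- Dong, Roth, Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
- El Karoui, Jeanblanc-Picqué, Shreve. Robustness of the Black and Scholes formula. *Math. Finance*, 1998.
- Feldman, Talwar. Lossless compression of efficient private local randomizers. ICML, 2021.
- Ghazi, Kumar, Manurangsi, Pagh. Private counting from anonymous messages. ICML, 2020.
- Girgis, Diggavi. Multi-message shuffled privacy in federated learning. arXiv:2302.11152, 2023.
- Grothendieck. Résumé de la théorie métrique des produits tensoriels topologiques. *Bol. Soc. Mat. São Paulo*, 1953.
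- Hegazy, Leluc, Li, Dieuleveut. Compression with exact error distribution for federated learning. arXiv:2310.20682, 2023.
- Kairouz, Liu, Steinke. The distributed discrete Gaussian mechanism for federated learning with secure aggregation. arXiv:2102.06387, 2021.
- Last, Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- Li, El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- Liu, Chen, Özgür, Li. Universal exact compression of differentially private mechanisms. arXiv:2405.20782, 2024.
- McMahan, Ramage, Talwar, Zhang. Learning differentially private recurrent language models. ICLR, 2018.
- Shah, Chen, Ballé, Kairouz, Theis. Optimal compression of locally differentially private mechanisms. AISTATS, 2022.
- Takagi, Liew. Shuffling-aware optimization for private vector mean estimation. arXiv:2604.28032, 2026.
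- Triastcyn, Reisser, Louizos. DP-REC: Private & communication-efficient federated learning. arXiv:2111.05454, 2021.

## Appendix A: Proofs

We use standard facts about Poisson processes: independent marking, superposition, the Mecke formula, and the fact that the $q$-th cumulant of a sum $\sum W$ over the points is the integral of $W^q$ against the intensity (Last & Penrose, 2017).

All estimates for a slice are conditional on the earlier slices and uniform in them. The letter $C$ denotes constants that depend only on their subscripts. We write $\mathsf B$ for a nonnegative function of $\omega$, possibly different at each occurrence, with $\|\mathsf B\|_{L^q(P)}\le C_q$ for every $q<\infty$. This class is closed under fixed finite sums and products. By Minkowski's inequality, it is also closed under averages over clients.

Because each block of $u_i$ depends only on earlier blocks of $\omega$, we have $\mathbb E_P\exp(\lambda S_i-\lambda^2\|u_i\|^2/2)=1$. Hence $\mathbb E_Pe^{\lambda S_i}\le e^{\lambda^2\tau/2}$ for all real $\lambda$. Also $\sqrt\tau\le\beta^3$, $o_i^\pm\le S_i^2/(2\beta)$ and $f_i+g_i\le\frac52+|S_i|/\beta^3$. It follows that

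$$
|S_i|\le\sqrt\tau\,\mathsf B,\qquad o_i^\pm\le\beta^2\sqrt\tau\,\mathsf B,\qquad f_i,\,g_i,\,w_i\le\mathsf B. \tag{3}
$$

Since $\int z\,\nu(dz)<\infty$, step 3 sends finitely many messages almost surely.

### A.1 Proof of Theorem 1: exactness

Candidates are processed independently. The proposals of an epoch therefore form a Poisson process, and so do the survivors. We compute their intensities relative to $P$. Put $v=\beta\bar f=\beta+\bar a$.

Steps 1 and 2 contribute

$$
\beta(1+\beta)(1+\bar a)+\beta^3\,\frac{1+\bar a^2/\beta^2}{2}=\beta\Big(1+v+\frac{v^2}2\Big).
$$

In step 3, a codeword is named exactly once and has $N_0=0$ with probability

$$
z\bar w\,e^{-z\bar w}e^{-\bar\psi}=z^{3/2}e^{z}\,\bar w\,e^{-2z\bar w}\,e^{\bar f+\bar g}.
$$

The integral of this expression against $\nu$ is $\frac12e^{\bar f+\bar g}$. Independently, the test on $N$ succeeds with probability

$$
e^{-\bar f-\bar g}\sum_{j+3l\ge3}\frac{\bar f^{\,j}\bar g^{\,l}}{j!\,l!}\beta^{j+3l-3}
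=\beta^{-3}e^{-\bar f-\bar g}\Big(e^{v+\beta^3\bar g}-1-v-\frac{v^2}2\Big).
$$

Multiplying these two factors by $2\beta^4$ and adding steps 1 and 2, the proposals have intensity

$$
\beta e^{v+\beta^3\bar g}=\beta\exp(\beta+\beta^3+\bar S+\bar o^-). \tag{4}
$$

A proposal passes step 4 with probability $\exp(-\beta-\bar o^-)$.

For step 5, let $e,e'$ be unit vectors. Then $\varrho:=\mathbb E[\operatorname{sgn}\langle e,G\rangle\operatorname{sgn}\langle e',G\rangle]=\frac2\pi\arcsin\langle e,e'\rangle$. By the choice of $k$,

$$
\mathbb E[(-1)^k\varrho^{2k+1}]=\sin(\pi\varrho/2)/\gamma=\langle e,e'\rangle/\gamma .
$$

Thus $\mathbb E[(-1)^kb_ib_j]=\langle u_i,u_j\rangle/(\gamma\beta^2)$ for all $i,j$, and one audit discards the proposal with probability $\frac12\big(1+\|\bar u\|^2/(\gamma\beta^2)\big)$. The proposal passes all its audits with probability $\exp(-\gamma\beta^2/2-\|\bar u\|^2/2)$.

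By (2) and (4), the survivors have intensity $\kappa\,r(\omega)P(d\omega)$, where $\kappa=\beta\exp(\beta^3-\gamma\beta^2/2)$. Given their number, they are i.i.d. with law $rP$. The output therefore has law $rP$. The number of epochs in a slice is geometric with mean

$$
(1-e^{-\kappa})^{-1}\le(1+C\beta)/\beta. \tag{5}
$$

Induction over the slices proves part 1. ∎

### A.2 Proof of Theorem 1: communication

We show that an epoch uses $O(1)$ slots and $O(1/n)$ bits from each client in expectation.

By (4), the proposal intensity is at most $\beta e^{\bar f+\bar g}\le\beta\bar w\le\beta\mathsf B$. So an epoch has $O(1)$ elections and $O(\beta^3)$ pair polls in expectation, and each pair poll has at most $2/\beta$ tokens. A client volunteers, and is elected, with probability $1/n$. This covers steps 1, 2 and 5. Step 4 is covered by (3).

In step 3, $\nu((z,\infty))\le2z^{-1/2}$. A codeword at level $z$ therefore has expected index at most $1+z^{-1/2}$ and, by Jensen's inequality, expected code length $O(1+|\ln z|)$. Its three polls occur with probability at most $z\bar w$, and $\psi_i\le zw_i+|\ln z|$. By the Mecke formula and (3), client $i$'s expected upload in this step is at most

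$$
\frac{C\beta^4}{n}\int z\,(1+z+|\ln z|)\,\nu(dz)=O(1/n).
$$

The expected number of slots in this step is $1+O(\beta^4)$.

By Wald's identity and (5), the totals over the run are these bounds multiplied by $O(J/\beta)=O(K/\eta^7)$. ∎

### A.3 From Poisson observations to the Gaussian privacy curve

Consider a view generated in almost surely finitely many *stages*, under two datasets $x,x'$. Given the past, each stage either has the same law under both datasets, or is a Poisson process with finite intensity $m$ under $x$ and finite intensity $\theta m$ under $x'$, for a positive function $\theta$. Summing over the Poisson stages that occur, define

$$
\Xi_j=\sum_{\text{stages}}\int|\theta-1|^j\,dm .
$$

**Lemma 3.** *Let $0<\beta\le\frac14$, $\chi>0$, $0<\alpha\le\min\{\beta,\beta\sqrt\chi/2\}$ and $q\ge2$. For every $\varepsilon\ge0$ and every event $A$,*

$$
\Pr_x[A]-e^\varepsilon\Pr_{x'}[A]\le\delta_{\sqrt{(1+7\beta)\chi}}(\varepsilon)+\Pr_x[\Xi_2>\chi]+\frac{2\,\mathbb E_x\Xi_q}{\alpha^q}+\sqrt{\frac\chi\beta}\,\exp\Big(-\frac{\beta^3\chi}{32\alpha^2}\Big).
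$$

*Proof.* Give each Poisson stage a unit time interval, and reveal its points at independent uniform times. Let $M$ be the running likelihood ratio of $x'$ to $x$. It is multiplied by $\theta$ at each point, and has derivative $-M\int(\theta-1)\,dm$ between points. The left side of the claim is at most $\mathbb E_x(1-e^\varepsilon M_{\rm end})_+$.

For $s>0$ and $Z\sim\mathcal N(0,1)$, define

$$
V(s,M)=\mathbb E\big(1-e^\varepsilon Me^{\sqrt sZ-s/2}\big)_+ .
$$

Then $V(s,1)=\delta_{\sqrt s}(\varepsilon)$, $(1-e^\varepsilon M)_+\le V\le1$ and $|MV_M|\le1$. With $\varphi$ the standard normal density, differentiation gives

$$
2V_s=M^2V_{MM}=\Gamma(s,M):=\frac1{\sqrt s}\,\varphi\Big(\frac{\varepsilon+\ln M-s/2}{\sqrt s}\Big).
$$

Let $s$ start at $(1+7\beta)\chi$ and decrease at rate $(1+6\beta)\int(\theta-1)^2dm$. Stop at the end of the view, or when the running value of $\Xi_2$ is about to exceed $\chi$. Until then $s\ge\beta\chi$. Under $x$, the drift of $V(s,M)$ is

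$$
\int\Big[R(\theta)-\tfrac12(1+6\beta)(\theta-1)^2\,\Gamma(s,M)\Big]dm, \tag{6}
$$

where

$$
R(\theta)=V(s,\theta M)-V(s,M)-(\theta-1)MV_M=\int_1^\theta(\theta-y)\,\frac{\Gamma(s,yM)}{y^2}\,dy .
$$

If $|\theta-1|>\alpha$, then $R(\theta)\le1+|\theta-1|\le2|\theta-1|^q/\alpha^q$.

Suppose instead that $|\theta-1|\le\alpha$. Replacing $M$ by $yM$ shifts the argument of $\varphi$ by at most $\zeta=2\alpha/\sqrt{\beta\chi}$, and $\zeta^2\le\beta$. If this shift increases $\varphi$ by more than a factor $e^\beta$, the new argument $\xi$ satisfies $|\xi|\zeta+\zeta^2/2>\beta$. In that case $|\xi|>\beta/(2\zeta)$, so $\varphi(\xi)\le E:=\exp(-\beta^3\chi/(32\alpha^2))$. In all cases,

$$
\Gamma(s,yM)\le e^\beta\,\Gamma(s,M)+E/\sqrt{\beta\chi}.
$$

Since $e^\beta(1-\beta)^{-2}\le1+6\beta$ and $(1-\beta)^{-2}\le2$, we obtain

$$
R(\theta)\le\tfrac12(1+6\beta)(\theta-1)^2\,\Gamma(s,M)+(\theta-1)^2E/\sqrt{\beta\chi}.
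$$

The time integral of (6) up to the stop is therefore at most $2\Xi_q/\alpha^q+E\sqrt{\chi/\beta}$. By Dynkin's formula, with localization justified by $0\le V\le1$, the expected value of $V$ at the stop is at most the sum of the first, third and fourth terms in the claim. On $\{\Xi_2\le\chi\}$, the stop is the end of the view and $V\ge(1-e^\varepsilon M_{\rm end})_+$. The complementary event contributes at most its probability. ∎

### A.4 Proof of Theorem 1: privacy

Let $x,x'$ differ in client 1. Let $H\ni1$ be the set of clients outside the coalition, so $|H|\ge(1-\beta)n$. Primes denote quantities computed from $x'$ on the same view. Put $\Delta=\sqrt\tau/n$, so that $J\Delta^2=\mu^2$.

**The view consists of stages.** Whenever a coalition member is elected in a pair poll, we also give the adversary both votes and $F$. Public draws have the same conditional law under $x$ and $x'$. So do the coalition's messages in count polls and in the index slot of step 3. The messages from $H$ in those slots are Poisson processes.

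Step 1, step 2, and step 5 for a given proposal each consist of a Poisson number of i.i.d. trials. Recording everything the adversary sees in a trial as one point makes each of these steps a Poisson stage. Given the record of an election, a winner outside the coalition is uniform on $H$. Unused public randomness is independent of everything else. Hence Lemma 3 applies.

**Sensitivities.** Clipping is 1-Lipschitz, and $|e^y-e^{y'}|\le|y-y'|(e^y+e^{y'})$. Together with (3), this gives

$$
\frac{|f_1-f_1'|+|g_1-g_1'|+|w_1-w_1'|}{n}\le\frac\Delta\beta\mathsf B,\qquad
\frac{|\psi_1-\psi_1'|}n\le(1+z)\frac\Delta\beta\mathsf B,\qquad
\frac{|o_1^--o_1^{-\prime}|}n\le\beta^2\Delta\,\mathsf B. \tag{7}
$$

A Poisson count with means $m,m'$ contributes $|m-m'|^j/m^{j-1}$ to $\Xi_j$.

**Pair polls.** Let $b,b'$ be the averages of the polled values over $H$. If both winners are in $H$, the token count has the following law.

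| Count | Probability of each such count |
|---|---|
| $0$ | $\beta(1-b)^2/4$ |
| $2/\beta$ | $\beta(1+b)^2/4$ |
| even, strictly between | $\beta(1+b^2)/2$ |
| odd, strictly between | $\beta(1-b^2)/2$ |

If exactly one winner is in $H$, its vote has probabilities $(1\pm b)/2$. If neither is, then $\theta=1$. Since $|b|,|b'|\le\frac12$, we always have $|\theta-1|\le12|b-b'|$. The two extreme counts and the participation of a coalition member together have probability at most $3\beta$. Outside these events, $|\theta-1|\le2|b-b'|(|b|+|b'|)$. Therefore

$$
\mathbb E(\theta-1)^2\le C(b-b')^2(\beta+b^2+b'^2). \tag{8}
$$

In steps 2 and 5, we have $|b|,|b'|\le\beta^2\mathsf B$ and $|b-b'|\le(\Delta/\beta)\mathsf B$. So (8) is at most $(\Delta^2/\beta)\mathsf B$.

**One epoch.** We bound the expected contribution of each step to $\Xi_2$.

*Step 1.* With probability $|H|/n$ the sender is in $H$, and its bit has mean $p_0=\beta(1+\beta)(1+a_H)\le2\beta$, where $a_H$ is the average of $a_i$ over $H$. Orthogonality of martingale increments gives $\mathbb E_P(S_1-S_1')^2=\mathbb E_P\|u_1-u_1'\|^2\le D^2\tau$. The contribution is thus

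$$
\frac{|H|}n\,\mathbb E_P\frac{(p_0-p_0')^2}{p_0(1-p_0)}\le\frac{\beta(1+\beta)}{(1-\beta/2)(1-2\beta)}\cdot\frac{D^2\tau}{n|H|}\le(1+C\beta)\,\beta D^2\Delta^2 .
$$

*Step 2.* The trials have total intensity $\beta^3$. By (8), they contribute at most $C\beta^2\Delta^2$.

*Step 3.* The values $w_i,\psi_i,f_i,g_i$ are all at least $\frac12$. By (7), the index count of a codeword contributes at most $z(\Delta/\beta)^2\mathsf B$. Its polls occur with probability at most $z\bar w$, and then contribute at most $(1+z)^2(\Delta/\beta)^2\mathsf B$. Integrating against $2\beta^4\nu\otimes P$ gives at most $C\beta^2\Delta^2$.

*Steps 4 and 5.* For one proposal, the veto count from $H$ has mean at least $3\beta/4$, so by (7) it contributes at most $\beta^3\Delta^2\mathsf B$. By (8), the audits contribute at most $\beta\Delta^2\mathsf B$. The proposal intensity is at most $\beta\mathsf B$, so the total is at most $C\beta^2\Delta^2$.

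Since $D\ge1$, these bounds add up to

$$
\mathbb E_x\,\Xi_2^{\rm epoch}\le(1+C\beta)\,\beta D^2\Delta^2. \tag{9}
$$

**Higher moments.** Fix $j\ge2$. In steps 1 and 2, $|\theta-1|\le(\Delta/\beta)\mathsf B$. These two stages therefore contribute a deterministic amount, at most $C_{\beta,j}\Delta^j$, to $\Xi_j$.

The rest of $\Xi_j^{\rm epoch}$ is a sum $\sum W$ over the Poisson process of candidates, each independently marked with the outcomes of its polls. For a candidate from step 1 or 2, $W\le(\mathsf B\Delta/\beta)^j$. For a codeword from step 3,

$$
W\le(\mathsf B\Delta/\beta)^j\big(z+(1+z)^j\,\mathbf 1\{\text{named exactly once}\}\big).
$$

The indicator has conditional mean at most $z\bar w$, and $\int\big(z^q+z(1+z)^{jq}\big)\nu(dz)<\infty$ for every $q\ge1$. So all cumulants of $\Xi_j^{\rm epoch}/\Delta^j$ are bounded, and hence

$$
\|\Xi_j^{\rm epoch}\|_q\le C_{\beta,j,q}\,\Delta^j. \tag{10}
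$$

**One slice.** The epochs of a slice are i.i.d. The event that epoch $l$ occurs depends only on earlier epochs and has probability $e^{-\kappa(l-1)}$. Wald's identity with (5) and (9), and Minkowski's inequality with (10), give

$$
\mathbb E_x[\Xi_2^{\rm slice}\mid\text{past}]\le(1+C_0\beta)D^2\Delta^2,\qquad \|\Xi_j^{\rm slice}\|_q\le C_{\beta,j,q}\,\Delta^j,
$$

where $C_0$ is absolute.

**The whole run.** Apply Lemma 3 with

$$
\chi=(1+C_0\beta+\beta)D^2\mu^2,\qquad\alpha=\mu J^{-1/4}=\Delta J^{1/4},\qquad q=4p+4 .
$$

The assumption $\mu\le n^{1/3}$ gives $\mu^8\le n^2\mu^2\le J$. Hence $\alpha\le J^{-1/8}$, and also $\alpha\le\sqrt\chi\,J^{-1/4}$. The conditions on $\alpha$ therefore hold once $J$ exceeds a constant depending on $\beta$. For smaller $J$, part 3 is trivial after enlarging $C_{\eta,p}$.

It remains to bound the three error terms.

- If $\Xi_2>\chi$, the sum of the $J$ martingale differences $\Xi_2^{\rm slice}-\mathbb E_x[\Xi_2^{\rm slice}\mid\text{past}]$ exceeds $\beta J\Delta^2$. By Burkholder's inequality, this sum has $L^q$ norm at most $C_{\beta,q}\sqrt J\Delta^2$. Thus $\Pr_x[\Xi_2>\chi]\le C_{\beta,q}J^{-q/2}$.
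- We have $\mathbb E_x\Xi_q/\alpha^q\le C_{\beta,q}J^{1-q/4}=C_{\beta,q}J^{-p}$.
- The last term is at most $C_\beta J^{1/8}\exp(-\beta^3\sqrt J/32)$.

Since $J\ge K$, their sum is at most $C_{\eta,p}K^{-p}$. Finally, choose $c$ so small that $\beta\le c\eta$ implies $(1+7\beta)(1+C_0\beta+\beta)\le(1+\eta)^2$. As $\delta_\mu(\varepsilon)$ increases in $\mu$ and the ordered pair $(x,x')$ was arbitrary, part 3 follows. ∎

### A.5 Proof of Theorem 2

Take $T=1$, $h_1(x)=x$ and $k=\lfloor n^2\mu^2\rfloor$. Give every client the same vector $X$, uniform on $\{\pm k^{-1/2}\}^k\times\{0\}^{d-k}$. Each of the first $k$ coordinates of $Y_1$ has the wrong sign with probability at most $\Phi(-1)<0.16$, independently. Hence $I(X;Y_1)\ge k/3$ bits.

The output is decoded from the transcript $\Pi$ and from randomness independent of $X$, so $I(X;Y_1)$ is at most the entropy of $\Pi$. That entropy is at most a constant times the expected cost. The expected cost is therefore $\Omega(k)$ for some value of $X$. ∎

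## Appendix B: Additional discussion

**Computation.** Theorem 1 is a statement about communication, and step 3 uses an infinite codebook. Suppose we keep only the levels $z\ge z_0$. This leaves $O(z_0^{-1/2})$ codewords per epoch in expectation. The expected number of index messages lost over the run is $O(J\sqrt{z_0})$. Thus $O(J/\xi)$ candidates per epoch reproduce the entire execution within total variation distance $\xi$. This finite version adds $(1+e^\varepsilon)\xi$ to $\delta$ and is no longer exact.

**Latency.** Slices that lie inside one training round do not depend on each other. They can share slots if every message carries its slice number. This preserves exactness and privacy, at a cost of $O(\log J)$ more bits per message.

**Why every client must be able to speak.** Count polls cannot be replaced by consulting a random sample of clients of bounded size. Consider one aggregation, and suppose that on a data-independent event of probability $p_1$ the protocol ignores client 1. Set all other updates to zero. Exactness forces the laws $\mathcal N(u,\mu^{-2}I_d)$, for $\|u\|\le1$, to share a common component of mass $p_1$. The pointwise infimum of their densities integrates to at most $\mathbb Ee^{-\mu\|Z\|}$, where $Z\sim\mathcal N(0,I_d)$. Hence $p_1\to0$ as $d\to\infty$. In Anon-REC, every client examines every proposal and may veto it, although few ever do.
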